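# Taxicab Best-Worst Method with Additional Comparisons: The Limits of the Analytical Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The taxicab best-worst method fits the weights of $n$ criteria to $2n-3$ pairwise comparisons by minimizing the total absolute deviation. Ratandhara and Kumar solved it using arithmetic operations and square roots. We determine how far such a solution extends when some intermediate criteria are also compared with each other. Each compared pair enters the objective once, with a value of at least 1. With one additional comparison, some optimal weight set is always expressible by radicals, and we give an explicit list of candidates. This is best possible: for every choice of two or more additional pairs, there are rational values in $[1,9]$, arbitrarily close to consistent, whose unique optimal weight set is not expressible by radicals. With $2k\ge4$ disjoint additional comparisons and rational values, an equation of degree at least $(k+4)2^{k-1}$ can be unavoidable. On the integer scale $1,\ldots,9$, we also locate the limit of efficient approximation. The optimal deviation has a fully polynomial approximation scheme if every criterion takes part in at most two additional comparisons. If three are allowed, it is NP-hard to approximate within a factor of $1.0001$.

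## 1. Introduction

In Multi-Criteria Decision-Making (MCDM), the importance of the criteria is usually inferred from judgments of a decision-maker. A common form of judgment is the pairwise comparison $a_{ij}$, which estimates the weight ratio $w_i/w_j$. A weighting method must therefore specify which pairs to ask about and how to fit weights to the answers.

The Best-Worst Method (BWM) of Rezaei [1] asks only about the $2n-3$ pairs that contain the best criterion or the worst criterion. Its original model minimizes the largest deviation of a weight ratio from its comparison value. Amiri and Emamat [2] minimize the sum of these deviations instead, which gives the taxicab BWM.

Analytical solutions are known for the original model [3] and for the multiplicative model [4]. Ratandhara and Kumar [5] obtained one for the taxicab BWM, although its objective is not convex. They find an optimal best-to-worst ratio in an explicit set of $O(n)$ numbers, and then obtain the other weights by divisions and square roots. Their derivation treats the intermediate criteria one at a time, which is possible because no two of them are compared.

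Our aim is to find how many such comparisons the approach can tolerate. The question arises from [5] itself. That paper shows that an intermediate criterion can have two equally good weights, and it proposes a further question to the decision-maker to choose between them. A direct comparison with another intermediate criterion is a natural alternative question. We add the deviations of such comparisons to the taxicab objective and prove the following.

- **One additional comparison can be absorbed.** An optimal weight set is found from $O(n)$ candidates for the best-to-worst ratio and equations of degree at most four (Theorem 1). Square roots no longer suffice (Example 1).
- **No two can.** For every set of two or more additional pairs, some nearly consistent rational values in $[1,9]$ have a unique optimal weight set that is not expressible by radicals (Theorem 2). Example 2 shows this failure with five criteria and integer values.
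- **The required degree can grow exponentially** with the number of additional comparisons, even if they are disjoint and all values are rationals in $[1,9]$ (Theorem 3).
- **Efficient approximation reaches exactly two additional comparisons per criterion**, on the integer scale $1,\ldots,9$ and assuming $\mathrm P\ne\mathrm{NP}$ (Theorems 4 and 5).

Section 2 reviews related work, and Section 3 gives the tools and the model. Section 4 states the results and works out two examples. Section 5 concludes, and the Appendix contains the proofs.

## 2. Literature Review

Table 1 lists the closest work on weighting models. The survey [6] covers incomplete pairwise comparisons more broadly, including the choice of the pairs to be compared.

**Table 1.** Related results on fitting weights to comparisons

| Model | Compared pairs | Known result |
|---|---|---|
| Nonlinear and multiplicative BWM [3, 4] | Best-worst pairs | Closed-form optimal weights |
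| Taxicab BWM [2, 5] | Best-worst pairs | All optimal weight sets, by square roots |
| Least absolute error [7] | All pairs | Studied within a common framework of distance-based methods |
| Logarithmic least squares [8] | Any connected graph | Reduces to a linear system |
| Absolute deviations of additive comparisons [9] | Any graph | Reduces to a linear program |

Thus, once logarithms are taken, further comparisons cause no difficulty. For the taxicab objective on the ratios themselves, we know of no analytical solution with additional pairs and of no earlier lower bound.

Three ideas are borrowed from elsewhere. Bajaj [10] used Galois groups to exclude closed forms in geometric optimization. Gillis and Vavasis [11] proved that rank-one matrix approximation in the entrywise $\ell_1$ norm is NP-hard, rescaling blocks of a solution to make it discrete. We use a similar rescaling for Theorem 1. Their hardness result concerns matrices with entries $\pm1$ and two independent factors, so it does not cover ratios of positive weights. Finally, the local part of Proposition 2 is the classical exact penalty argument [12].

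## 3. Basic Concepts and the Taxicab BWM with Additional Comparisons

### 3.1 Preliminaries

A number is *expressible by radicals* over a field if it lies in an extension obtained by successively adjoining $m$-th roots, possibly complex. We use four known facts.

**Fact 1** (Galois theory and Newton polygons; see [13, Ch. II.6] for the latter). Let $P=\sum_j c_jv^j$ be a quintic over $\mathbb Q$ or $\mathbb Q(x)$. Let $\nu$ be, respectively, a $p$-adic valuation or the order of vanishing at $x=0$. The Newton polygon of $P$ is the lower convex hull of the points $(j,\nu(c_j))$. Its slopes are the negatives of the valuations of the roots, so their reduced denominators divide the order of the Galois group.

If that order is divisible by 15, the group contains $A_5$. An irreducible rational quintic with exactly three real roots has group $S_5$. In both cases, no root is expressible by radicals.

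**Fact 2** (Hilbert irreducibility [14, Ch. 9], [15]). Let $P\in\mathbb Q[t_1,\ldots,t_r][v]$ be separable, with Galois group $G$ over $\mathbb Q(t_1,\ldots,t_r)$. The rational points at which the specialization of $P$ has the same degree and has Galois group $G$ are dense in $\mathbb R^r$.

**Fact 3** (Monodromy of a general line section [16, Ch. III.1]). If $R\in\mathbb C[\xi,\psi]$ is irreducible of total degree $m\geq2$, then $R(\xi,c\xi-d)$ has Galois group $S_m$ over $\mathbb C(c,d)$.

**Fact 4** [17]. The independence number of a loopless 4-regular multigraph is NP-hard to approximate within any factor smaller than $48/47$.

Fact 4 follows from the result of [17] for four-dimensional matching with exactly two occurrences of each element. Take the quadruples as vertices and the elements as edges.

### 3.2 The model

Let $C$ be a set of $n$ criteria with best criterion $B$ and worst criterion $W$, and let $D=C\setminus\{B,W\}$. Let $H$ be a simple graph on $D$. Its edges are the *additional comparisons*.

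**Definition 1.** An *$H$-system* consists of a set $E$ of ordered pairs and a value $a_e\ge1$ for each $e\in E$. The set $E$ consists of $(B,W)$, the pairs $(B,i)$ and $(i,W)$ for $i\in D$, and exactly one of $(i,j)$ and $(j,i)$ for each edge $\{i,j\}$ of $H$. The system is *standard* if $E$ has no directed cycle and the values are rational with $a_e\le a_{BW}\le9$.

As in the BWM, each comparison is thus recorded from the preferred criterion to the other one. For positive weights $w$ and $e=(i,j)$, write $r_e(w)=w_i/w_j$. The model is

$$
\epsilon^*=\min_{w>0}\mathrm{TD}(w),\qquad \mathrm{TD}(w)=\sum_{e\in E}|r_e(w)-a_e|. \tag{1}
$$

If $H$ has no edges, this is the taxicab BWM.

We normalize $w_W=1$ and write $x=w_B$. Normalizing the sum of the weights instead does not change the field that they generate. Radicals are taken over the field generated by the values $a_e$.

**Proposition 1.** Let $M=1+\max_e a_e+\mathrm{TD}(1,\ldots,1)$. The minimum in (1) is attained at a point with $M^{-n}\le w_i\le M^n$ for all $i$ and $r_e(w)\le M$ for all $e$.

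## 4. Limits of the Analytical Framework

### 4.1 Optimal weights with one additional comparison

Suppose that $i\in D$ takes part in no additional comparison, and let $a\le b$ be the two values $a_{Bi},a_{iW}$ in increasing order. For fixed $x>0$, its least possible contribution to TD is

$$
f_i(x)=\begin{cases}|a-x/b| & \text{if } x\le b^2,\\ 2\sqrt x-a-b&\text{if } x>b^2,\end{cases}\tag{2}
$$

and this is attained at some $w_i\in\{a_{iW},\,x/a_{Bi},\,\sqrt x\}$. The formula is due to [5]. We verify it in the Appendix because we also need it for $x<1$.

Now let $(p,q)$ be the only additional pair, and write $u=w_p$ and $v=w_q$. Define

$$
X_0=\Big\{a_{BW},\ a_{Bp}a_{pq}a_{qW},\ \frac{a_{Bq}a_{pW}}{a_{pq}}\Big\}\cup\big\{a_{Bi}a_{iW},\ \max(a_{Bi},a_{iW})^2: i\in D\big\}.
$$

The least value of TD subject to $w_B=x$, $u=a_{pW}$ and $v=x/a_{Bq}$ is

$$
h(x)=|x-a_{BW}|+\sum_{i\in D\setminus\{p,q\}}f_i(x)+\Big|\frac{x}{a_{pW}}-a_{Bp}\Big|+\Big|\frac{x}{a_{Bq}}-a_{qW}\Big|+\Big|\frac{a_{Bq}a_{pW}}{x}-a_{pq}\Big|.
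$$

The set $X_0$ cuts $(0,\infty)$ into at most $2n$ open intervals. On each of them,

$$h(x)=\text{const}+dx+2k\sqrt x+c/x,$$

where $d$ is a rational expression in the data, $k$ is an integer, and $c=\pm a_{Bq}a_{pW}\neq0$. Let $X_1$ consist of the numbers $s^2$, where $s$ is a positive root of one of the corresponding equations

$$
ds^4+ks^3-c=0. \tag{3}
$$

**Theorem 1.** Suppose that $(p,q)$ is the only additional pair. Then some optimal weight set has $x\in X_0\cup X_1$, has the weights given after (2) for $i\in D\setminus\{p,q\}$, and satisfies one of the following:

1. $u\in\{a_{pW},\,x/a_{Bp}\}$ and $v\in\{a_{qW},\ x/a_{Bq},\ u/a_{pq},\ \sqrt{|x\pm u|}\}$;
2. $v\in\{a_{qW},\,x/a_{Bq}\}$ and $u\in\{a_{pq}v,\ \sqrt{xv/|v\pm1|}\}$;
3. $u=a_{pq}v$ and $v^2=\dfrac{x\,(a_{pq}\pm1)}{a_{pq}(a_{pq}\pm1)}$, with independent signs;
4. $uv=x$ and $v^3-xv+x=0$.

Undefined and zero entries are discarded. In particular, this weight set is expressible by radicals.

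An optimum is therefore found by evaluating TD at $O(n)$ explicit points.

### 4.2 Impossibility with two additional comparisons

The lower bounds start from a local minimum of a smooth function. The next proposition turns such a point into the unique global optimum of a nearly consistent system. A *circulation* is an assignment of real numbers to the pairs of $E$ such that inflow equals outflow at every criterion.

**Proposition 2.** Let $E$ be as in Definition 1, with no directed cycle, and let $T\subseteq E$. Let $w^*$ satisfy $1=w_W^*<w_i^*<w_B^*\le9$ for $i\in D$. Assume that $r_e^*=r_e(w^*)$ is rational and at least 1 for $e\in T$, and lies in $(1,9)$ for $e\notin T$. Choose signs $\sigma_e=\pm1$ for $e\notin T$, and put $L=\sum_{e\notin T}\sigma_er_e$. Suppose that:

1. there are $\lambda_e\in(-1,1)$, $e\in T$, such that the numbers $\lambda_er_e^*$ $(e\in T)$ and $\sigma_er_e^*$ $(e\notin T)$ form a circulation;
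2. the restriction of $L$ to $\{w:w_W=1,\ r_e(w)=r_e^*\text{ for }e\in T\}$ has a positive definite Hessian at $w^*$.

Then, for every $\delta>0$, some standard system on $E$ has $\epsilon^*<\delta$ and has $w^*$ as its unique optimal weight set.

Condition 1 makes $w^*$ a stationary point of the restriction, so condition 2 does not depend on the coordinates used.

**Theorem 2.** Let $H$ be any graph on $D$ with at least two edges, and let $\delta>0$. There is a standard $H$-system with $\epsilon^*<\delta$ whose optimal weight set is unique and is not expressible by radicals.

Together, the two theorems classify all graphs: *every $H$-system has an optimal weight set expressible by radicals if and only if $H$ has at most one edge.* In particular, when all pairs of criteria are compared, model (1) is always solvable by radicals if and only if $n\le4$.

One might instead admit roots of polynomials of some fixed degree as elementary operations. This does not help, even for disjoint additional comparisons.

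**Theorem 3.** Let $k\ge2$ and $m=(k+4)2^{k-1}$. There is a standard system with $7k-1$ criteria and $2k$ disjoint additional comparisons whose optimal weight set is unique and has the following property. The number $(w_W/w_B)^2$ has degree $m$ over $\mathbb Q$, and its minimal polynomial has Galois group $S_m$. Consequently, the weights cannot be obtained from the data by arithmetic operations, radicals and roots of polynomials of degree less than $m$.

### 4.3 Limits of efficient computation

Let $\Delta(H)$ be the largest number of additional comparisons involving one criterion.

**Theorem 4.** Suppose that $\Delta(H)\le2$ and that all values lie in $\{1,\ldots,9\}$. For every $\delta\in(0,1)$, a weight set with $\mathrm{TD}\le(1+\delta)\epsilon^*$ can be computed in time polynomial in $n$ and $1/\delta$.

**Theorem 5.** It is NP-hard to approximate $\epsilon^*$ within a factor of $1.0001$, even for standard systems with $\Delta(H)\le3$ and all values in $\{3,9\}$.

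The reduction is built on the non-uniqueness found in [5]. When $x=9$, a criterion with $a_{Bi}=a_{iW}=9$ is served equally well by the weights 1 and 9. It therefore acts as a binary variable, and the additional comparisons couple these variables.

### 4.4 Numerical examples

In both examples, the first criterion is the best and the last is the worst. The vectors $A_B$ and $A_W$ list the values $a_{Bi}$ and $a_{iW}$.

**Example 1.** Let $A_B=(1,2,4,9)$ and $A_W=(9,4,2,1)^T$, and add $a_{23}=2$. Write $w=(x,u,v,1)$ and $t=\sqrt{u/v}$.

*Step 1.* Since $\mathrm{TD}(9,4,2,1)=3/4$, every optimum has $8<x<10$ and $1<t^2<3$.

*Step 2.* Removing absolute values and applying the AM-GM inequality gives

$$
\mathrm{TD}\ge|x-9|+\Big(\frac xu+\frac xv+u+v-12\Big)+(2-t^2)\ge|x-9|+2\sqrt x\,\Big(t+\frac1t\Big)-t^2-10.
$$

The second inequality is an equality exactly when $uv=x$. Since $t+1/t<\sqrt8$, the right side is minimized over $x\in(8,10)$ only at $x=9$.

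*Step 3.* At $x=9$, its derivative in $t$ is $-2(t^3-3t^2+3)/t^2$. The cubic decreases on $(1,\sqrt3)$ and vanishes at $t=1+2\cos(4\pi/9)\approx1.3473$, which is therefore the unique minimizer.

*Step 4.* For this $t$, take $u=3t>4$ and $v=3/t>2$. Since $t^2<2$, both inequalities in Step 2 are equalities. The unique optimum is $(9,3t,3/t,1)$.

The cubic is irreducible by Eisenstein's criterion at 3. Hence these weights cannot be obtained by square roots.

**Example 2.** Let $A_B=(1,3,3,9,9)$ and $A_W=(9,2,2,1,1)^T$, and add $a_{23}=1$ and $a_{34}=2$. Write $w=(x,u,v,z,1)$.

*Step 1.* With $S=x/u+x/v+u+v+v/z+u/v$, we have

$$
\mathrm{TD}\ge S-13+|x-9|+|x/z-9|+|z-1|. \tag{4}
$$

*Step 2.* For $x=9$ and $z=1$, the function $S$ is strictly convex and coercive in $(\log u,\log v)$. Let $S_0$ be its minimum. Taking $u=v=2.5$ shows that $S_0\le15.7$. The stationarity equations are

$$u=2v^2-9,\qquad u^2(1+1/v)=9.$$

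A sign change locates their solution at $2.40<v<2.41$ and $2.52<u<2.62$. There all six ratios in $S$ exceed their comparison values, so $\mathrm{TD}=S_0-13\le2.7$.

*Step 3.* For general $w$, put $\mu=\min(1,1/z)$ and $\lambda=\min(1,x\mu/9)$. We have $S\ge x/u+x/v+\mu(u+2v)+u/v$. Substituting $(u,v)=\sqrt{x/(9\mu)}\,(u',v')$ gives $S\ge\sqrt\lambda\,S_0$. Also, $|x-9|+|x/z-9|\ge9(1-\lambda)$.

If $\lambda<0.7$, these last two deviations alone exceed $2.7$. If $0.7\le\lambda<1$, then

$$
\mathrm{TD}-(S_0-13)\ge(1-\sqrt\lambda)\big(9(1+\sqrt\lambda)-S_0\big)>0.
$$

If $\lambda=1$, then $S\ge S_0$, and (4) shows that an optimum must have $x=9$ and $z=1$. So the point of Step 2 is the unique optimum.

*Step 4.* Eliminating $u$ gives

$$
4v^5+4v^4-36v^3-36v^2+72v+81=0.
$$

The 2-adic Newton polygon is the segment from $(0,0)$ to $(5,2)$. The 3-adic polygon contains the segment from $(1,2)$ to $(4,0)$. By Fact 1, the Galois group has order divisible by 15. Thus $w_3/w_5$ is not expressible by radicals.

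## 5. Conclusions and Future Directions

The solvability of the taxicab BWM by radicals survives exactly one additional comparison. It fails for any two, wherever they are placed, and on the rational scale $[1,9]$ no positive bound on $\epsilon^*$ restores it. On the integer scale, arbitrarily accurate approximation remains efficient with two additional comparisons per criterion and becomes NP-hard with three.

Two questions remain open. Theorem 2 uses rational values, and we do not know whether integer values suffice for every graph with at least two edges. The complexity of exact optimization when $\Delta(H)\le2$ is also not settled here.

## 6. Appendix

**Proof of Proposition 1.** Let $\mathrm{TD}(w)\le\mathrm{TD}(1,\ldots,1)$. Then $r_e(w)<M$ for all $e$. Sort the weights, and suppose that two consecutive ones have ratio greater than $M$. No pair of $E$ leads from the upper part to the lower part.

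Scale the upper part down until this ratio equals $M$. The only ratios $r_e$ that change lead from the lower part to the upper part. They increase and stay below 1, so TD does not increase. After at most $n-1$ such steps and a renormalization, $w$ lies in the compact box $[M^{-n},M^n]^n$. Continuity completes the proof. ∎

**Verification of (2).** The function $|x/w_i-a_{Bi}|+|w_i-a_{iW}|$ is coercive on $(0,\infty)$. If $x>b^2$, it is at least $2\sqrt x-a-b$, with equality at $w_i=\sqrt x$.

Let $x\le b^2$. Where neither term vanishes, the function is locally $\pm x/w_i\pm w_i+\text{const}$. A local minimum there needs two plus signs and $w_i=\sqrt x$, which forces $\sqrt x>b$. So one term vanishes at the minimum. The two possible values are $|ab-x|/a$ and $|ab-x|/b$, and the second is no larger. ∎

**Proof of Theorem 1.** Call $e$ *retained* if $r_e=a_e$. Choose an optimum with as many retained pairs as possible. For the other pairs, let $\sigma_e$ be the sign of $r_e-a_e$. Let $K_B$ and $K_W$ be the components of $B$ and $W$ in the undirected graph of retained pairs.

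*The value of $x$.* If $K_B=K_W$, a retained path joins $B$ to $W$. It is one of $BW$, $BiW$, $BpqW$ and $BqpW$, so $x\in X_0$.

Suppose that $K_B\ne K_W$, and let $S$ be either $K_B$ or $C\setminus K_W$. No retained pair crosses the boundary of $S$. Since $B\in S$ and $W\notin S$, the only pair that can enter $S$ is $(p,q)$.

Assume that it does not enter, and multiply the weights in $S$ by $t$. Near $t=1$, TD is affine in $t$, with slope $\sum\sigma_er_e$ over the pairs leaving $S$. Optimality makes the slope zero. The sum includes $(B,W)$, so it is nonempty and some term has $\sigma_e=-1$. We can therefore increase $t$, keeping TD constant, until a new pair becomes retained. This contradicts the choice of the optimum.

Hence $(p,q)$ enters both sets, so $q\in K_B$ and $p\in K_W$. Then $(p,q)$ is not retained, and $(B,q)$ and $(p,W)$ are. It follows that $x$ minimizes $h$. Either $x\in X_0$, or $h'(x)=0$, which is (3) with $s=\sqrt x$.

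*The values of $u$ and $v$.* Keep $x$ fixed. We use the following observation: if $At+A'/t$ has a local minimum at $t>0$, then either $A=A'=0$, or $A,A'>0$ and $t^2=A'/A$. Call $i\in\{p,q\}$ *anchored* if $(B,i)$ or $(i,W)$ is retained.

If no pair at $q$ is retained, the part of TD depending on $v$ is locally

$$\sigma_{qW}v+(\sigma_{Bq}x+\sigma_{pq}u)/v.$$

So $\sigma_{qW}=1$ and $v^2=|x\pm u|$. Similarly, if no pair at $p$ is retained, the part depending on $u$ is

$$(\sigma_{pW}+\sigma_{pq}/v)u+\sigma_{Bp}x/u.$$

So $\sigma_{Bp}=1$ and $u^2=xv/|v\pm1|$. This gives case 1 when $p$ is anchored, and case 2 when only $q$ is anchored.

Suppose that neither is anchored and that $(p,q)$ is retained. Along $u=a_{pq}v$, the variable part of TD is

$$
(\sigma_{pW}a_{pq}+\sigma_{qW})\,v+(\sigma_{Bp}/a_{pq}+\sigma_{Bq})\,x/v.
$$

If both coefficients vanished, one of $\sigma_{pW},\sigma_{qW}$ would be $-1$. Increasing $v$ would then retain another pair at no cost, which is impossible. The observation now gives case 3.

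Finally, suppose that none of the five pairs at $p$ and $q$ is retained. Put $\alpha=x/u$ and $\beta=u/v$. Since $\sigma_{Bp}=\sigma_{qW}=1$, we have $\alpha,v>1$. Stationarity in $u$ and $v$ reads

$$
\alpha=\beta(\sigma_{pq}+\sigma_{pW}v),\qquad v=\beta(\sigma_{pq}+\sigma_{Bq}\alpha).
$$

Positivity forces $\sigma_{pW}=\sigma_{Bq}=1$. Subtraction gives $(\alpha-v)(1+\beta)=0$, so $\alpha=v$ and $\beta=v/(v+\sigma_{pq})$. If $\sigma_{pq}=1$, then $\beta<1$, which contradicts $\beta>a_{pq}$. Thus $\sigma_{pq}=-1$ and $x=\alpha\beta v=v^3/(v-1)$. This is case 4.

The remaining weights can be replaced by those given after (2). If $H$ has no edge, the first part of the proof shows that $K_B=K_W$, which recovers solvability by square roots as in [5]. ∎

**Proof of Proposition 2.** Put $a_e=r_e^*$ for $e\in T$, and define

$$
G=L+\sum_{e\in T}|r_e-a_e|,\qquad \Lambda=L+\sum_{e\in T}\lambda_e(r_e-a_e).
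$$

Work in the coordinates $\log w_i$, $i\ne W$. Condition 1 says that $\nabla\Lambda(w^*)=0$. Write a small displacement from $w^*$ as $\xi+\eta$, where $\xi$ lies in the subspace that preserves all ratios in $T$ and $\eta$ is orthogonal to that subspace. By condition 2 and Taylor's formula, there are constants $c_1,c_2,c_3>0$ with

$$
\Lambda-\Lambda(w^*)\ge c_1|\xi|^2-c_2|\eta|^2,\qquad \sum_{e\in T}|r_e-a_e|\ge c_3|\eta|.
$$

Moreover, $G\ge\Lambda+(1-\max_e|\lambda_e|)\sum_{e\in T}|r_e-a_e|$, with equality at $w^*$. So $w^*$ is the unique minimizer of $G$ on some neighbourhood $U$. This neighbourhood does not depend on the values still to be chosen.

For $e\notin T$, choose a rational $a_e$ close to $r_e^*$ with $\sigma_e(r_e^*-a_e)>0$. Then

$$\mathrm{TD}\ge G-\sum_{e\notin T}\sigma_ea_e$$

everywhere, with equality at $w^*$. The number $\tau=\mathrm{TD}(w^*)$ can be made arbitrarily small.

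If $\mathrm{TD}(w)\le\tau$, the pairs $(i,W)$ give $|w_i-w_i^*|\le2\tau$ for all $i$. For small $\tau$, this puts $w$ in $U$, and then $w=w^*$. Since $r_{BW}^*$ is strictly the largest ratio, the system is also standard for small $\tau$. ∎

**Proof of Theorem 2.** In each of two cases we construct a point that satisfies the hypotheses of Proposition 2 and is not expressible by radicals.

*Case 1: two edges of $H$ meet.* Let $\{p,q\}$ be one of them, and let $O=D\setminus\{p,q\}$. Let $d_p$ and $d_q$ count the neighbours of $p$ and $q$ in $O$, so that $d_p+d_q>0$. After exchanging $p$ and $q$ if necessary, one row of Table 2 applies.

Order the criteria as $B,p,q,O,W$, with any order inside $O$, and direct all pairs forwards. Let $T$ consist of all pairs that contain neither $p$ nor $q$. Set $w_j=3/2$ for $j\in O$, and let $x\le9$ be a rational number close to 9.

Give the sign $+1$ to $(B,p)$, $(B,q)$, $(p,q)$, $(p,W)$ and $(q,W)$. Choose the signs of the pairs $(p,j)$ and $(q,j)$, $j\in O$, to have the sums shown in the table.

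**Table 2.** The three configurations, with the stationary point at $x=9$

| $d_p,\ d_q$ | $\sum_j\sigma_{pj},\ \sum_j\sigma_{qj}$ | $b_1,\ b_2$ | Interval for $v$ | $g$ at its ends (rounded) | Interval for $u$ |
|---|---|---|---|---|---|
| odd, even | $-1,\ 0$ | $1/3,\ 1$ | $(3.55,3.6)$ | $7.98,\ 9.58$ | $(3.6,4)$ |
| odd, odd | $-1,\ 1$ | $1/3,\ 5/3$ | $(2.7,2.8)$ | $6.98,\ 11.42$ | $(3.1,4.1)$ |
| even, even with $d_q\ge2$ | $0,\ 2$ | $1,\ 7/3$ | $(2.2,2.25)$ | $7.65,\ 11.43$ | $(2.29,2.9)$ |

With the ratios in $T$ fixed, the free variables are $u=w_p$ and $v=w_q$, and

$$
L=\frac xu+\frac xv+\frac uv+b_1u+b_2v .
$$

This function is coercive and has a positive definite Hessian in $(\log u,\log v)$. Its unique stationary point is given by

$$
u=b_2v^2-x,\qquad g(v):=(b_2v^2-x)^2\,(b_1+1/v)=x.
$$

For $x=9$, the intermediate value theorem gives the intervals in Table 2. Thus $3/2<v<u$ and $u+v<x$. These strict inequalities persist for $x$ close to 9.

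For condition 1, set

$$
\lambda_{BW}=-\frac{u+v}{x},\qquad \lambda_{Bj}=-\frac{\sigma_{pj}u+\sigma_{qj}v}{x}\quad(j\in O),
$$

where the sign of an absent pair is 0. Set all other $\lambda_e$ to zero. All these numbers lie in $(-1,1)$. Flow is conserved at $p$ and $q$ by stationarity, and at $W$ and each $j\in O$ by these formulas. It is then conserved at $B$ too. So Proposition 2 applies to every rational $x\le9$ close enough to 9.

The weight $v$ is a root of

$$
P=(b_2v^2-x)^2(b_1v+1)-xv.
$$

As a quadratic in $x$, this polynomial has coprime coefficients in $\mathbb Q[v]$ and discriminant $v^2(4b_1b_2v^2+4b_2v+1)$. The discriminant is not a square, since $b_1\ne b_2$. By Gauss's lemma, $P$ is irreducible as a quintic over $\mathbb Q(x)$.

The coefficients of $v^0,\ldots,v^5$ vanish at $x=0$ to the orders $2,1,1,1,0,0$. The Newton polygon therefore has a segment of slope $-1/3$. So the order of the Galois group is divisible by 15, and the group contains $A_5$. By Fact 2, this remains true for some rational $x$ in the permitted range. For that $x$, the weight $v$ is not expressible by radicals.

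*Case 2: $H$ is a matching.* Let $\{p,q\}$ and $\{p',q'\}$ be two edges, and let $O$ be the rest of $D$. No edge joins $O$ to these four criteria. Direct all pairs forwards in the order $B,p,q,p',q',O,W$.

Let $T$ consist of $(p,W)$, $(B,q)$, $(B,q')$, the pairs $(j,W)$ for $j\in O$, and the pairs inside $O$. Fix their ratios by

$$
w_p=2,\qquad w_q=x/4,\qquad w_{q'}=x/5,\qquad w_j=5/2\quad(j\in O).
$$

The free variables are $x$ and $t=w_{p'}$.

Put $\sigma_{BW}=-1$. If $|O|$ is even, take $\sigma_{q'W}=1$ and $\sum_{j\in O}\sigma_{Bj}=0$. If $|O|$ is odd, take $\sigma_{q'W}=-1$ and $\sum_{j\in O}\sigma_{Bj}=1$. In both cases, $(q',W)$ and the pairs $(B,j)$ together contribute $x/5$ to $L$. Give all other pairs outside $T$ the sign $+1$. Then

$$
L=-\frac{x}{20}+\frac8x+\frac xt+t+\frac{5t}{x}.
$$

Put $y=\sqrt{x+5}$. We have $\partial_t^2L>0$, and the minimum over $t$ is attained at $t=x/y$. Its value is

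$$
F(x)=-\frac x{20}+\frac8x+2\sqrt{x+5}. \tag{5}
$$

The equation $F'(x)=0$ is equivalent to

$$
P(y):=(y^2-5)^2(y-20)+160y=y^5-20y^4-10y^3+200y^2+185y-500=0.
$$

Since $P(3.2)>0>P(3.3)$, there is a root $y\in(3.2,3.3)$. For this root, $5<x<6$ and $1.6<t<1.8$. All the required bounds on weights and ratios follow, including $r_{pq}=8/x>1$ and $r_{p'q'}=5/y>1$. Condition 2 holds because

$$F''(x)=\frac{16}{x^3}-\frac1{2y^3}>\frac{16}{216}-\frac1{54}>0.$$

For condition 1, set $\lambda_e=0$ inside $O$, and put

$$
\lambda_{pW}=\frac12\Big(\frac x2-\frac8x\Big),\quad
\lambda_{Bq}=\frac14\Big(\frac x4-\frac8x\Big),\quad
\lambda_{Bq'}=\frac15\Big(\sigma_{q'W}\frac x5-\frac5y\Big),\quad
\lambda_{jW}=\sigma_{Bj}\frac{4x}{25}. \tag{6}
$$

These numbers lie in $(-1,1)$, and they conserve flow at $p$, $q$, $q'$ and each $j\in O$. Stationarity in $t$ conserves flow at $p'$. Stationarity in $x$ says that the net flow out of $\{B,q,q'\}$ is zero, which gives conservation at $B$. Conservation at $W$ follows. So Proposition 2 applies.

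It remains to find the Galois group of $P$. Its 5-adic Newton polygon has vertices $(0,3)$, $(1,1)$ and $(5,0)$. Four roots have valuation $1/4$, and hence degree at least 4, while the fifth has valuation 2. Thus $P$ can be reducible only if it has an integer root divisible by 25. But $P(y)<0$ for $y\le0$ and $P(y)>0$ for $y\ge20$. So $P$ is irreducible.

The signs of $P$ at $0,2,4,20$ alternate, and Descartes' rule allows at most three positive roots. Hence $P$ has exactly three real roots. By Fact 1, $y=w_B/w_{p'}$ is not expressible by radicals. ∎

**Proof of Theorem 3.** *The system.* Take $k$ copies $p_l,q_l,p_l',q_l'$ of the four criteria in Case 2, with the same pairs in $T$ and with $\sigma_{q_l'W}=1$. Keep $\sigma_{BW}=-1$. Add $3(k-1)$ criteria $j$ without additional comparisons, each with $(j,W)\in T$, $w_j=3$ and $\sigma_{Bj}=-1$. There are $7k-1$ criteria in all.

The pair $(B,W)$ and the pairs $(B,j)$ contribute $-kx$ to $L$. Minimizing $L$ over the weights $w_{p_l'}$ therefore gives $kF(x)$, with $F$ as in (5). The stationary point of Case 2 satisfies both conditions of Proposition 2. The multipliers are those of (6) in each copy, together with $\lambda_{jW}=-x/9$.

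Now perturb the ratios in $T$. Replace $w_B/w_{q_l'}=5$ by distinct rationals $a_l$ close to 5. Replace $w_{p_1}=2$ by a nearby number $z_1$, and one of the weights $w_j=3$ by a nearby number $z_2$. By the implicit function theorem, the nondegenerate stationary point persists. The multipliers, defined by flow conservation as before, vary continuously. Thus Proposition 2 still applies whenever $z_1,z_2$ are rational.

The reduced function is now $dx+c/x+2\sum_l y_l$, where

$$y_l=\sqrt{x+a_l},\qquad c=4z_1+8(k-1),\qquad d=d_0+\frac1{z_1}+\frac1{z_2},$$

and $d_0$ is a rational constant once the $a_l$ are fixed. Hence every rational point $(c,d)$ of some nonempty open set is realized by a standard system. Its optimum satisfies

$$
\psi=c\xi-d,\qquad\text{where}\quad \xi=\frac1{x^2},\quad \psi=\sum_{l=1}^k\frac1{y_l}. \tag{7}
$$

*The curve traced by $(\xi,\psi)$.* Regard $x$ as an indeterminate. Since the $a_l$ are distinct, $K=\mathbb C(x,y_1,\ldots,y_k)$ has degree $2^k$ over $\mathbb C(x)$. The $2^k$ conjugates $\sum_l\pm1/y_l$ of $\psi$ are distinct, so $K=\mathbb C(x,\psi)$.

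We claim that $K=\mathbb C(\xi,\psi)$. Otherwise this subfield has index 2, and $\psi$ has degree $2^k$ over $\mathbb C(x^2)$. The monic minimal polynomial of $\psi$ over $\mathbb C(x)$ then has coefficients in $\mathbb C(x^2)$. But the finite poles of these coefficients form the set $\{-a_1,\ldots,-a_k\}$, which is not invariant under $x\mapsto-x$. This proves the claim.

Thus $(\xi,\psi)$ maps the smooth projective curve of $K$ birationally onto an irreducible plane curve $R=0$, defined over $\mathbb Q$. The degree of $R$ equals the number of poles of $c\xi-\psi$ for general $c$, counted with multiplicity. There are $2^k$ double poles above $x=0$, there are $2^{k-1}$ simple poles above each $x=-a_l$, and there are no others. So

$$\deg R=2^{k+1}+k2^{k-1}=m.$$

*The Galois group.* By Fact 3, $R(\xi,c\xi-d)$ has group $S_m$ over $\mathbb C(c,d)$, and hence over $\mathbb Q(c,d)$. By Fact 2, it has group $S_m$ at some rational point of our open set. By (7), the optimal value of $1/x^2$ is one of its roots.

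Consider a tower of fields built from radicals and roots of polynomials of degree less than $m$. Every composition factor of the Galois group of its normal closure is cyclic or has order at most $(m-1)!$. The group $A_m$ is simple and noncyclic, and its order $m!/2$ exceeds $(m-1)!$. So the tower cannot contain $1/x^2$. ∎

**Proof of Theorem 4.** First test the weights $w_i=a_{iW}$, $i\ne W$. If their TD is zero, we are done. Otherwise some pair $(i,j)$ with $j\ne W$ has $|a_{ij}a_{jW}-a_{iW}|\ge1$. Every weight set satisfies $r_{ij}r_{jW}=r_{iW}$. If these three ratios were all within $1/20$ of their values, we would get

$$|a_{ij}a_{jW}-a_{iW}|\le\frac{19}{20}+\frac1{400}<1.$$

Hence $\epsilon^*>1/20$, and an additive error of $\delta/20$ suffices.

In Proposition 1 we have $M\le10+8|E|=O(n)$. Let $\eta=1/\lceil20|E|M/\delta\rceil$, and round each weight of that optimum down to an integer power of $1+\eta$. Each ratio changes by at most $M\eta$, so TD increases by at most $\delta/20$. The rounded weights lie in a grid of $O(n\eta^{-1}\log M)$ rationals of polynomial length.

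It remains to minimize TD over this grid. Try every grid value of $x$. For fixed $x$, every nonconstant term depends on one vertex or one edge of $H$. Each component of $H$ is a path or a cycle. Dynamic programming solves a path, and it solves a cycle after each grid value has been tried at one vertex. The total time is polynomial. ∎

**Proof of Theorem 5.** Let $G$ be a loopless 4-regular multigraph with $N$ vertices and independence number $\alpha$. Orient it along Euler tours, so that every vertex has two incoming and two outgoing edges.

*The system.* For each vertex $v$, create criteria $v_1,v_2,m_v,t_v$ and the pairs

$$(v_1,m_v),\quad(v_2,m_v),\quad(m_v,t_v).$$

Assign one incoming and one outgoing edge of $v$ to $v_1$, and the other two to $v_2$. For each edge $e$, let $e^-$ and $e^+$ be the criteria assigned to it at its tail and its head. Create criteria $h_e,g_e,g_e'$ and the pairs

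$$(h_e,g_e),\quad(g_e,e^-),\quad(g_e,g_e'),\quad(g_e',e^+).$$

This gives $10N$ *core* criteria and $11N$ additional pairs. Each core criterion has at most three additional pairs, with at most two entering and at most two leaving. The order $h,g,g',v,m,t$ shows that there is no directed cycle.

Give the value 9 to $(B,W)$ and to every pair that contains a core criterion. Finally, add $200N$ criteria with $a_{Bi}=a_{iW}=3$ and no additional comparisons. We will show that

$$
\epsilon^*=\frac{1168N-40\alpha}{9}. \tag{8}
$$

*Step 1: some optimum has $x=9$.* Taking $x=9$, core weights 1 and all other intermediate weights 3 shows that $\epsilon^*\le168N$. At an optimum, each of the $200N$ added criteria contributes the function $f(x)$ given by (2) with $a=b=3$. If $x\le9/2$, they contribute at least $300N$ in total. So $x>9/2$, and in this range $|1-9/x|\le\frac23f(x)$.

At an optimum we also have $\sum_{\rm core}x/w_i\le168N+90N=258N$. Changing $x$ to 9 therefore raises the core deviations by at most

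$$258N\,|1-9/x|\le172Nf(x).$$

Resetting the added criteria to weight 3 saves $200Nf(x)$. So we may take $x=9$.

*Step 2: the core weights may be taken in $\{1,9\}$.* A core criterion of weight $\omega$ contributes $8+\phi(\omega)$ through its pairs with $B$ and $W$. Here $\phi(\omega)=\phi(9/\omega)\geq0$, and

$$
\phi(\omega)=\frac{(\omega-1)(9-\omega)}{\omega}\quad(1\le\omega\le9),\qquad \phi(9\theta)=9(\theta-1)+1-\frac1\theta\quad(\theta\ge1).
$$

Let $w_i'$ be the point of $[1,9]$ nearest to $w_i$. For an additional pair $(i,j)$, define

$$
\ell_{ij}=\Big(9-\frac{w_i'}{w_j'}\Big)-\Big|9-\frac{w_i}{w_j}\Big|\le\min\Big(9,\frac{w_i}{w_j}\Big)-\frac{w_i'}{w_j'} .
$$

We claim that $\sum\ell_{ij}\le\sum_{\rm core}\phi(w_i)$. The number $\ell_{ij}$ can be positive only in two situations: $w_i>9$ and $w_j>1$, or $w_j<1$ and $w_i<9$.

In the first situation, write $w_i=9\theta$, $\omega=w_j'$ and $\mu=\min(\theta,\omega)$. Then

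$$
\ell_{ij}\le\frac{9(\mu-1)}{\omega},\qquad \phi(w_i)\ge\frac{(\mu-1)(9\omega+1)}{\omega}.
$$

If $\omega\ge2$, this gives $\ell_{ij}\le\frac12\phi(w_i)$. If $\omega<2$, then $\phi(w_j)\ge(\mu-1)(9-\omega)/\omega$, and so $\ell_{ij}\le\frac12\phi(w_i)+\frac12\phi(w_j)$. The second situation reduces to the first by replacing every core weight $w$ with $9/w$ and reversing the pairs.

In these bounds, $\frac12\phi(w_i)$ is used for a pair leaving $i$ only if $w_i>9/2$. It is used for a pair entering $i$ only if $w_i<2$. So it is used at most twice, which proves the claim. Consequently,

$$
\mathrm{TD}\ge80N+\sum_{(i,j)\text{ additional}}\Big(9-\frac{w_i'}{w_j'}\Big).
$$

The right side is concave in the variables $\log w_i'\in[0,\log9]$. Its minimum is therefore attained with all $w_i'\in\{1,9\}$. At such a point it equals the TD of those core weights, with the added criteria at weight 3.

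*Step 3: the discrete problem.* Write $w_i=9^{s_i}$ with $s_i\in\{0,1\}$. An additional pair $(i,j)$ has deviation $8-\frac89\gamma(s_i,s_j)$, where

$$\gamma(0,0)=\gamma(1,1)=0,\qquad\gamma(1,0)=9,\qquad\gamma(0,1)=-1.$$

Thus $\epsilon^*=168N-\frac89\max\sum\gamma$. Since $\gamma$ increases in its first argument and decreases in its second, we may set $s_{h_e}=1$ and $s_{t_v}=0$.

Maximizing over $s_{m_v}$, the three pairs of a vertex yield $7$, $9$ or $18$, according as $s_{v_1}+s_{v_2}$ is $0$, $1$ or $2$. This equals

$$7+2s_{v_1}+2s_{v_2}+7s_{v_1}s_{v_2}.$$

For an edge $e$, write $s=s_{e^-}$ and $s'=s_{e^+}$. The four choices of $(s_{g_e},s_{g_e'})$ yield

$$9-s-s',\qquad18-9s-s',\qquad17-s-9s',\qquad18-9s-9s'.$$

Their maximum is $18-2s-s'-7ss'$. Each of $v_1,v_2$ occurs once as some $e^-$ and once as some $e^+$. So the total is

$$
43N+\sum_v\big(7s_{v_1}s_{v_2}-s_{v_1}-s_{v_2}\big)-7\sum_e s_{e^-}s_{e^+}.
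$$

If $s_{e^-}s_{e^+}=1$, changing one of the two variables to 0 gains at least 7 and loses at most 6. Hence the last sum vanishes at a maximum. The vertices with $s_{v_1}=s_{v_2}=1$ then form an independent set and contribute 5 each, while the others contribute at most 0. Conversely, every independent set gives an assignment in which its vertices contribute 5 each and all other terms in the two sums vanish. The maximum is therefore $43N+5\alpha$, which proves (8).

*Step 4: the gap.* Given $\epsilon'$ with $\epsilon^*\le\epsilon'\le1.0001\,\epsilon^*$, put $\alpha'=(1168N-9\epsilon')/40$. By (8),

$$\alpha-0.00292N\le\alpha'\le\alpha.$$

Since $N\le5\alpha$, we get $\alpha'\ge0.9854\,\alpha$. This approximates $\alpha$ within a factor below $1.015<48/47$, and Fact 4 completes the proof. ∎
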